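# TRESTLE: Nearly Tight Worst-Case Latency Bounds for Adaptive Proximity Graph Pruning under Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive pruning tries to learn, from batched feedback, a proximity graph that suits the queries an index receives. We determine, up to polylogarithmic factors, the worst-case latency that can be learned. Latency counts distance evaluations, and accuracy is recall@1.

Suppose that random samples of the $n$ data points, taken at $m\le\log_2 n$ given rates, admit degree-$k$ graphs with no false local optimum on all but a $\delta$ fraction of queries. Let $k$ be polylogarithmic and at least $\log_2 n$, and let $1/n\le\delta\le 1/(160m)$. We find the optimal latency at recall $0.9$ for every geometrically separated list of rates starting at 1. For the best list it is
$$\tilde\Theta\Big(n^{1/(2m)}+(\delta^{m-1}n)^{1/(m+1)}\Big).$$
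If the only promise is that some graph is fast from one entry point, the optimal latency is $\tilde\Theta(n)$.

The lower bounds use out-of-distribution workloads that a constant-degree graph answers exactly with polylogarithmic latency. They are unconditional for tuners that see polynomially many aggregate statistics with inverse-polynomial accuracy. They extend to all polynomial-time tuners if subexponentially secure pseudorandom functions exist in $\mathrm{NC}^1$. Our matching algorithm, TRESTLE, also tracks drifting workloads with one brute-force scan per batch.

**Keywords:** Nearest Neighbor Search, Proximity Graphs, Online Learning, Statistical Queries

## 1 Introduction

### 1.1 Background and Motivation

A proximity graph answers a query by walking along edges toward closer points. Its speed depends on which edges survive pruning, and the best choice depends on the workload. Cheng et al. [1] proposed BANCO, which learns per-node pruning decisions while the workload drifts and graph-level evaluations arrive in batches.

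Their analysis assumes that each decision earns a reward linear in known features. In an actual search, the value of an edge depends on the edges kept further along the route. Regret in the linear model therefore does not tell us how fast or accurate the learned index is.

**Key Question 1.** *If some pruning makes search fast on the workload, can a tuner learn an index that is comparably fast?*

BANCO treats flat graphs such as NSG [2] and hierarchical graphs such as HNSW [3] in one framework. These designs rest on different premises. A flat graph needs the dataset to be navigable. A hierarchy also needs random samples of the dataset to be navigable.

**Key Question 2.** *How does the learnable latency depend on the sampling rates at which the data are navigable?*

### 1.2 Key Contributions

In the worst case, the answer to the first question is no. We answer the second with one formula, Eq. (2). Table 1 lists special cases.

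**Table 1: Optimal worst-case latency at recall 0.9, up to polylogarithmic factors.** The degree bound is polylogarithmic and at least $\log_2 n$. The rates are placed optimally.

| Promise about the workload | Best graph on the hard instances | Best learnable index |
|---|---|---|
| Fast from one entry point | polylog | $n$ |
| Monotone on the full dataset | polylog | $\sqrt n$ |
| Monotone at $m$ rates, $\delta=1/(160m)$ | polylog | $n^{1/(m+1)}$ |
| Monotone at $m$ rates, $\delta=1/n$ | polylog | $n^{1/(2m)}$ |
| Monotone at $\lfloor\log_2 n\rfloor$ rates, either $\delta$ | polylog | polylog |

- **Limits of adaptive pruning.** The lower bounds allow the tuner to deploy any search procedure based on distance evaluations. They hold unconditionally for polynomially many aggregate statistics, and under Assumption 1 for polynomial-time tuners with full ground truth. They persist even if the tuner is handed a degree-11 graph containing the fast one.
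- **A matching algorithm.** The usual descent through $m$ layers gives $n^{1/(m+1)}$. TRESTLE adds *bridges*, which are graphs on overlapping samples of equal rate. They lower the exponent as far as $1/(2m)$.
- **A guarantee under drift.** We bound the actual number of missed nearest neighbors by the cost of the best changing sequences of graphs. That cost counts failures of monotonicity and edge insertions. No reward model is assumed.

Section 2 discusses earlier work. Sections 3 and 4 set up the problem, Section 5 gives the algorithm, and Section 6 states its guarantees and the lower bounds. Proofs are in Appendix A.

## 2 Related Work

### 2.1 Proximity Graphs

For queries that are data points, Diwan et al. [4] bound the degree that navigability requires. Conway et al. [5] and Khanna et al. [6] approximate the sparsest navigable graph within a logarithmic factor through set cover. These results concern size, and we borrow their covering view.

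On search time, Indyk and Xu [7] give slow instances for particular constructions. Daliri et al. [8] give instances on which every graph is slow. In our hard instances a very fast graph exists, and the obstacle is learning it.

Besides BANCO, the closest adaptive methods are NGFix [9], which repairs a graph around past queries, and REWEAVE [10], which learns edge rewards under a degree budget. Lin and Zhao [11] found little benefit from hierarchy in high-dimensional experiments. Our results identify a role for sampled layers in learning, even when a flat graph is already fast.

### 2.2 Online Learning and Local Search

Our weight update adapts Winnow [12] and its tracking variants [13, 14]. The descent combines the skip-list argument [15] with Aldous's method of sampling before local search [16].

Hidden paths are the standard source of local-search lower bounds [16, 17], and our path resembles the unpredictable paths of Benjamini et al. [18]. We model aggregate feedback by Kearns's statistical queries and use his idea of hiding parities [19]. Hiding a cryptographic computation in an automaton goes back to Kearns and Valiant [20].

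The new ingredients are the bridges, a hidden path with hard-to-learn shortcuts from every start, and a reduction that places this path between any two sampling rates.

## 3 Preliminaries

### 3.1 Nearest Neighbor Search

The dataset $V$ consists of $n\ge2$ numbered points. A query $q$ gives each point a real score $q(v)$. Point $v$ *beats* $u$ if it has a higher score, or the same score and a smaller number. The *top* of a set is the point that beats all its other points.

A *probe* reveals one score. A *search procedure* is any randomized rule that probes adaptively and returns a probed point. Its *latency* is its maximum number of probes. It *misses* if it does not return the top of $V$.

Negative distances in any metric are scores. Conversely, any bounded family of score vectors is Euclidean in $\mathbb R^{n+1}$. Place $v$ at the basis vector $e_v$ and the query at $(q,\sqrt{R^2-\|q\|^2})$, for a large fixed $R$. The squared distance is then $R^2+1-2q(v)$.

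### 3.2 Proximity Graphs and Monotonicity

*Greedy search* probes the out-neighbors of its current point and moves to the best one, as long as that is an improvement.

A directed graph on $W\subseteq V$ is *monotone for $q$* if every point except the top of $W$ has an out-neighbor that beats it. Greedy search from the point of rank $r$ in $W$ then reaches the top after visiting at most $r$ points.

A *rate-$\rho$ sample* contains each point of $V$ independently with probability $\rho$. The *defect* of a query distribution $\mu$ at rate $\rho$ is
$$\mathrm{def}_k(\mu,\rho)=\mathbb E_W\min_H\ \Pr_{q\sim\mu}[H\text{ is not monotone for }q]. \tag{1}$$
Here $W$ is a rate-$\rho$ sample, and $H$ ranges over graphs on $W$ of out-degree at most $k$, where $1\le k\le n$.

## 4 System Model and Problem Formulation

### 4.1 Adaptive Pruning

**Workload.** There are $T$ rounds, divided into $M$ equal batches. The queries $q_t\sim\mu_t$ are independent, and the distributions $\mu_t$ are fixed in advance. The workload is *stationary* if they are all equal.

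**Action.** A *tuner* knows $V$. Before each batch it deploys a search procedure, which runs afresh on each query of the batch. The tuner's latency is the largest latency that it deploys. Its *recall* is the expected fraction of rounds without a miss.

**Feedback.** After a batch, feedback takes one of two forms.

- *Aggregate feedback.* The tuner names functions $\psi$ from queries to $[0,1]$. For each, it receives the batch average of $\mathbb E_{\mu_t}\psi$, with an arbitrary error of at most $\tau$. Since $\psi$ may use all $n$ scores, it can express the recall, normalized latency, or per-node reward of any graph.
- *Audits.* The tuner selects queries of the batch and learns all their scores. Each audit is one brute-force scan. In this case we put $\tau=0$.

An *aggregate tuner* uses only aggregate feedback and has unlimited computing power. Its number of statistics, $T$ and $1/\tau$ are polynomial in $n$.

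An *efficient tuner* uses audits and may audit every query. It and its search procedures run in total time polynomial in $n$. BANCO on a fixed dataset, with a polynomial horizon and action set, is an efficient tuner.

### 4.2 Problem Formulation

A *rate list* $\boldsymbol\rho=(\rho_0,\dots,\rho_{m-1})$ satisfies $\rho_0=1$, $\rho_{i+1}\le\rho_i/2$ and $\rho_{m-1}\ge1/n$. Its *gaps* are $b_i=\rho_i/\rho_{i+1}$, with $b_{m-1}=\infty$.

Let $\mathcal W(\boldsymbol\rho,k,\delta)$ be the class of stationary workloads with $\mathrm{def}_k(\mu,\rho_i)\le\delta$ for all $i$. We study
$$\text{minimize the latency, subject to recall}\ge0.9\text{ on every }\mu\in\mathcal W(\boldsymbol\rho,k,\delta). \tag{$\mathbb P_1$}$$
The answer is governed by
$$\Lambda(\boldsymbol\rho,\delta)=\max_{0\le i<m}\ \min\Big\{\sqrt{n\rho_i},\ \sqrt{b_i}+\delta b_i\Big\}. \tag{2}$$

Call a workload *easy* if one graph on $V$ of out-degree at most 4 lets greedy search find the top with $(\log n)^{O(1)}$ probes, from every start and for every query in the support.

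A tuner with both audits and unlimited computation could learn a fast graph for an easy workload by exhaustive search. A restriction on feedback or computation is thus necessary for our lower bounds.

## 5 Algorithm Design

### 5.1 Core Idea

The top of a rate-$\rho_{i+1}$ sample has rank about $b_i$ in the surrounding rate-$\rho_i$ sample. A greedy walk between the two tops may therefore take $b_i$ steps. Nothing is promised about intermediate rates, so we cannot insert another layer.

The promise does apply to other samples of the same rate. We cut $J$ disjoint slices of rate $\rho_{i+1}/2$. The union of any two is a rate-$\rho_{i+1}$ sample, and the top of either slice ranks near the top of that union. About $J$ short walks thus find the top of all the slices together, which has rank about $b_i/J$.

The cost falls to about $J+b_i/J$ steps, while the failure probability grows to about $J\delta$. Taking $J\approx\min\{\sqrt{b_i},1/\delta\}$ gives the second expression in Eq. (2).

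### 5.2 Algorithm Details

The inputs are $\boldsymbol\rho,k,T,M$, an integer $J\ge2$, and $\varepsilon\in(0,1]$.

**Initialization.** Let $i^*$ be the first index with $\sqrt{n\rho_i}\le\sqrt{b_i}+b_i/J$. Give each point an independent uniform mark $\xi_v\in[0,1)$. The *layers* are $V_i=\{v:\xi_v<\rho_i\}$ for $i\le i^*$.

For $i<i^*$, let $J_i=\min\{J,\lceil\sqrt{b_i}\rceil\}$, so that $2\le J_i\le b_i$. Define the slices
$$B_{i,j}=\{v:(j-1)\rho_{i+1}/2\le\xi_v<j\rho_{i+1}/2\},\qquad 1\le j\le J_i.$$
Thus $V_{i+1}=B_{i,1}\cup B_{i,2}$. The *bridges* are the sets $B_{i,a}\cup B_{i,j}$ with $a\in\{1,2\}$ and $3\le j\le J_i$. Put $A_i=\bigcup_jB_{i,j}$ for $i<i^*$, and $A_{i^*}=\{v:\xi_v<\sqrt{\rho_{i^*}/n}\}$. In both cases $A_i\subseteq V_i$.

Let $\mathcal F$ be the list of layers and bridges. Its length satisfies $F\le\min\{2mJ,5m\sqrt n\}$. Set
$$\kappa=\lceil\ln(3nFT)\rceil,\qquad \Delta=\lceil3k\kappa/\varepsilon\rceil,\qquad Q=24m\kappa\Delta\,\Lambda(\boldsymbol\rho,1/J).$$
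Separately for each $W\in\mathcal F$, every $u\in W$ keeps a distribution $w_u$ on $W$, initially uniform.

**Stage I: Pruning and search.** At the start of a batch, every $u\in W$ draws $\Delta$ out-neighbors independently from $w_u$. This defines a graph on each $W\in\mathcal F$. A query is answered by the following *descent*, cut off after $Q$ probes.

1. Scan $A_{i^*}$. Run greedy search in $V_{i^*}$ from the best point found, and call the result $u$.
2. For $i=i^*-1,\dots,0$:
   - Choose $a\in\{1,2\}$ with $u\in B_{i,a}$. Run greedy search from $u$ in each bridge $B_{i,a}\cup B_{i,j}$.
   - Run greedy search in $V_i$ from the best of $u$ and these results. Call the result $u$.
3. Return $u$.

Empty sets are skipped. When no starting point is available, we take $a=1$ and start anywhere in the set being searched.

**Stage II: Batched update.** Fix $W\in\mathcal F$. Call $u\in W$ *weak for $q$* if it is not the top of $W$ and
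$$w_u(\{v:v\text{ beats }u\})<\varepsilon/(3k).$$
Let $c_{uv}(q)=1$ if $u$ is the lowest-numbered weak point and $v$ beats $u$. Otherwise let $c_{uv}(q)=0$.

With audits, audit one uniformly random query $q$ of the batch and set $\hat g_{uv}=c_{uv}(q)$. This one audit serves all $W$. With aggregate feedback, let $\hat g_{uv}$ be the answer to the statistic $c_{uv}$, clipped to $[0,1]$. Then update
$$w_u(v)\leftarrow\Big(1-\frac1{2M}\Big)\frac{w_u(v)(1+\hat g_{uv})}{\sum_{v'}w_u(v')(1+\hat g_{uv'})}+\frac1{2M|W|}. \tag{3}$$

### 5.3 Complexity Analysis

**Theorem 1 (Complexity of TRESTLE).** *The sets in $\mathcal F$ have expected total size at most $6n$. Updating and redrawing the graphs takes $O(n^2+n\Delta\log n)$ expected arithmetic operations per batch. The latency is at most*
$$Q=O\big(\varepsilon^{-1}km\,\Lambda(\boldsymbol\rho,1/J)\log^2(nT)\big).$$
*For each fixed query, the marks have the following property with probability at least $1-(F+1)e^{-\kappa}$: whenever all $F$ graphs are monotone for the query, the descent returns the top of $V$ before the cutoff.*

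The proof is in Appendix A.1.

## 6 Theoretical Analysis

### 6.1 Recall Analysis

Consider graphs $H_1,\dots,H_T$ on $W$, each of out-degree at most $k$, and let $H_0$ have no edges. Define
$$\mathrm{Err}(H)=\sum_t\Pr_{q\sim\mu_t}[H_t\text{ is not monotone for }q],\qquad S(H)=\sum_t|H_t\setminus H_{t-1}|.$$
The number $S(H)$ of edge insertions measures drift.

**Proposition 1 (Tracking on One Set).** *Fix the marks and $W\in\mathcal F$. For every such sequence, the expected number of rounds whose query has a weak point in $W$ is at most*
$$(1+\varepsilon)\,\mathrm{Err}(H)+7\,\frac TM\,S(H)\ln(2nM)+6nk\tau T.$$

For a rate-$\rho$ sample $W$, define the benchmark
$$\mathrm{OPT}(\rho)=\mathbb E_W\min_{H_1,\dots,H_T}\Big[\mathrm{Err}(H)+7\,\frac TM\,S(H)\ln(2nM)\Big].$$

**Theorem 2 (Misses under Drift).** *For every workload $\mu_1,\dots,\mu_T$, the expected number of misses of TRESTLE is at most*
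$$(1+\varepsilon)\Big[\mathrm{OPT}(1)+(2J-3)\sum_{i=1}^{m-1}\mathrm{OPT}(\rho_i)\Big]+6Fnk\tau T+1.$$

The algorithm does not need to know the amount of drift. With $J=2$ and all dyadic rates, its latency is $O(\varepsilon^{-1}k\log^3(nT))$.

**Theorem 3 (Latency Upper Bound).** *Let $n$ be large and $0<\delta\le1/(160m)$. Suppose that $\tau\le n^{-3}$ and $Cnk\ln n\le M\le T\le n^{O(1)}$, where $C$ is a large absolute constant. With $\varepsilon=1$ and $J=\lfloor1/(80m\delta)\rfloor$, TRESTLE has recall at least $0.9$ on all of $\mathcal W(\boldsymbol\rho,k,\delta)$. Its latency is $O(k\,\Lambda(\boldsymbol\rho,\delta)\log^4n)$.*

These results are proved in Appendices A.2 and A.3.

### 6.2 Lower Bound Analysis

The statements about efficient tuners use the following assumption. Those about aggregate tuners do not.

**Assumption 1.** For some $\gamma\in(0,1)$ and all large $\lambda$, there is a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$ with two properties. Each function has a fan-in-two circuit of depth $O(\log\lambda)$. No oracle circuit of size $2^{\lambda^\gamma}$ distinguishes a random member from a uniformly random function with advantage above $0.01$.

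The Naor–Reingold construction [21] provides such a family if the decisional Diffie–Hellman problem is subexponentially hard.

**Theorem 4 (Latency Lower Bound).** *Let $k\ge\lceil\log_2n\rceil$ and $1/n\le\delta\le1$. There is an absolute constant $c>0$ with the following property. For every aggregate tuner of latency at most $c\,\Lambda(\boldsymbol\rho,\delta)/\log^6n$ and all large $n$, there are an easy workload in $\mathcal W(\boldsymbol\rho,k,\delta)$ and valid feedback on which its recall is at most $0.1$.*

*Under Assumption 1, the same holds for efficient tuners, with a larger fixed power of $\log n$. In both cases the fast graph lies inside a graph of out-degree at most 11 that may be given to the tuner in advance.*

Each hard query hides a path, and its nearest neighbor is at the end. The fast graph skips along the path by using greedy moves to compute where the path goes next. A tuner cannot learn this computation. A skip of length $2^j$ has about $2^j$ possible destinations, so guessing is no cheaper than walking.

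**Theorem 5 (A Single Entry Point).** *There is an absolute constant $c>0$ with the following property. For every aggregate tuner of latency at most $cn/\log^2n$ and all large $n$, there are a stationary workload and valid feedback on which its recall is at most $0.1$. Yet greedy search from a fixed entry point, in a graph of out-degree 2, answers every query of this workload with $O(\log^3n)$ probes.*

*Under Assumption 1, the same holds for efficient tuners, with larger fixed powers of $\log n$. If the deployed procedures use only the order of the probed points, the instance can be placed in Euclidean space of polylogarithmic dimension, with coordinates of magnitude $2^{O(n)}$.*

Greedy search and fixed-width beam search use only that order. Both theorems are proved in Appendices A.4–A.6.

### 6.3 Optimized Latency Rate

**Corollary 1 (Optimal Latency).** *Let $1\le m\le\log_2n$, $\lceil\log_2n\rceil\le k\le(\log n)^{O(1)}$ and $1/n\le\delta\le1/(160m)$. For aggregate tuners, and under Assumption 1 for efficient tuners, the value of $\mathbb P_1$ is $\tilde\Theta(\Lambda(\boldsymbol\rho,\delta))$. This remains true if $\mathbb P_1$ is restricted to easy workloads. Over rate lists of length $m$,*
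$$\Lambda_*\le\min_{\boldsymbol\rho}\Lambda(\boldsymbol\rho,\delta)\le2\Lambda_*,\qquad \Lambda_*=\max\Big\{n^{1/(2m)},(\delta^{m-1}n)^{1/(m+1)}\Big\}.$$

Here $\tilde\Theta$ hides powers of $\log n$. The proof is in Appendix A.7.

## 7 Conclusion

The existence of a fast pruning does not make one learnable. In the feedback models studied here, worst-case learnable latency is set by the gaps between the sampling rates at which the workload is navigable. TRESTLE attains this latency up to polylogarithmic factors and tracks drift with one audit per batch.

The results concern exact recall@1 on a fixed dataset, and they do not charge for rewriting edges. Monotonicity is a stronger promise than high beam-search recall. The instances of Theorem 4 are high-dimensional, which is unavoidable for polynomial bounds against arbitrary procedures: in $\mathbb R^d$, some $d+1$ distances determine all the others. Whether Theorem 4 holds in low dimension for greedy search alone remains open.

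## A Proofs

### A.1 Proof of Theorem 1

**Step 1: Size and update time.** The layers have expected total size $\sum_in\rho_i\le2n$. The bridges have expected total size at most $\sum_i2J_in\rho_{i+1}\le4n$. Updating and redrawing the graph on $W$ costs $O(|W|^2+|W|\Delta\log n)$, and $|W|\le n$.

**Step 2: Ranks of the starting points.** Assign to each $W\in\mathcal F$ a *seed set*: $A_i$ for the layer $V_i$, and $B_{i,a}$ for the bridge $B_{i,a}\cup B_{i,j}$. Given $W$, its points lie in the seed set independently with probability $1/\omega_W$, where
$$\omega_W=\begin{cases}\sqrt{n\rho_{i^*}}&\text{for }V_{i^*},\\ 2b_i/J_i&\text{for }V_i\text{ with }i<i^*,\\ 2&\text{for a bridge.}\end{cases}$$

Put $r_W=\lceil\kappa\omega_W\rceil$. Except with probability $e^{-\kappa}$, either $|W|<r_W$ or the seed set contains one of the $r_W$ best points of $W$.

The size of $A_{i^*}$ is binomial with mean $\sqrt{n\rho_{i^*}}\ge1$. By a Chernoff bound, it exceeds $6\kappa$ times its mean with probability at most $e^{-\kappa}$. Exclude these $F+1$ events.

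**Step 3: Correctness and cost.** Suppose all graphs are monotone. Each greedy search then returns the top of its set. If $u\in B_{i,a}$ is the top of $V_{i+1}$, it is also the top of $B_{i,a}$, and the best of $u$ and the bridge results is the top of $A_i$.

By induction, each search starts at the top of its seed set unless that set is empty. In either case it visits at most $r_W$ points. It therefore makes at most $1+r_W\Delta\le4\kappa\Delta\omega_W$ probes.

Write $\Lambda=\Lambda(\boldsymbol\rho,1/J)$. The choice of $i^*$ gives $\sqrt{n\rho_{i^*}}\le\Lambda$, and $\sqrt{b_i}+b_i/J\le\Lambda$ for $i<i^*$. The values $\omega_W$ used in iteration $i$ sum to at most
$$2J_i+2b_i/J_i\le6\sqrt{b_i}+2b_i/J\le6\Lambda.$$
The total number of probes is at most $6\kappa\Lambda+4\kappa\Delta\big(\Lambda+6(m-1)\Lambda\big)\le Q$. ∎

### A.2 Proof of Proposition 1

**Step 1: Freezing the benchmark.** Write $N=T/M$ and $S=S(H)$. Let $G_j$ be the benchmark graph in the first round of batch $j$. Let $e_j$ be the batch average of the probability that $G_j$ is not monotone.

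If no edge is inserted later in the batch, then $H_t\subseteq G_j$ throughout it, so $G_j$ is monotone whenever $H_t$ is. At most $S$ batches contain an insertion. Hence
$$N\sum_je_j\le\mathrm{Err}(H)+NS. \tag{4}$$
The sequence $(G_j)$ makes at most $S$ insertions, and $|G_j|\le S$.

**Step 2: A potential.** Let $\Phi=-\sum_{(u,v)\in G}\ln w_u(v)\ge0$, where $G$ is the current frozen graph. Initially $G$ is empty and $\Phi=0$. Every weight is at least $1/(2nM)$. Thus an insertion raises $\Phi$ by at most $\ln(2nM)$, and a deletion does not raise it.

For $y\in[0,1]$ we have $y\ln2\le\ln(1+y)\le y$. Also $-\ln(1-\frac1{2M})\le1/M$. Since out-degrees in $G_j$ are at most $k$, update (3) changes $\Phi$ by at most
$$-\ln2\sum_{(u,v)\in G_j}\hat g_{uv}+k\sum_{u,v}w_u(v)\hat g_{uv}+\frac SM. \tag{5}$$

**Step 3: Expected change.** If $q$ has no weak point, then $c(q)=0$. If it has one, then
$$k\sum_{u,v}w_u(v)c_{uv}(q)\le\varepsilon/3.$$
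If moreover $G_j$ is monotone for $q$, then $\sum_{(u,v)\in G_j}c_{uv}(q)\ge1$.

Condition on the past, and let $f_j$ be the batch average of the probability of a weak point. An audit makes $\hat g$ an unbiased estimate of the batch average of $\mathbb E\,c(q_t)$. Aggregate errors change (5) by at most $2nk\tau$. In both cases the conditional expectation of (5) is at most
$$-(\ln2-\varepsilon/3)f_j+e_j\ln2+S/M+2nk\tau.$$

**Step 4: Summation.** Since $\Phi$ ends nonnegative,
$$(\ln2-\varepsilon/3)\sum_j\mathbb Ef_j\le\ln2\sum_je_j+S\big(1+\ln(2nM)\big)+2nk\tau M.$$
For $\varepsilon\le1$ we have $\ln2-\varepsilon/3\ge\max\{1/3,\ \ln2/(1+\varepsilon)\}$. Multiplying by $N$ and using (4) gives
$$N\sum_j\mathbb Ef_j\le(1+\varepsilon)\mathrm{Err}(H)+NS\big(5+3\ln(2nM)\big)+6nk\tau T.$$
Finally, $5\le4\ln(2nM)$. ∎

### A.3 Proofs of Theorems 2 and 3

**Theorem 2.** Fix a round and condition on the marks, weights and query. Take a point that is neither weak nor the top of its set. It draws no improving neighbor with probability at most $e^{-\Delta\varepsilon/(3k)}\le e^{-\kappa}$.

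Together with Theorem 1, this bounds the probability of a miss with no weak point in any set by
$$(nF+F+1)e^{-\kappa}\le1/T.$$
Now apply Proposition 1 to each $W\in\mathcal F$ with its best benchmark sequence, and average over the marks. One member of $\mathcal F$ has rate 1. At most $1+2(J-2)$ members have rate $\rho_i$, for each $i\ge1$. ∎

**Theorem 3.** Repeat this argument with the fixed graph that attains the minimum in Eq. (1) on each $W$. It has $S\le k|W|$. By Theorem 1, the miss rate is at most
$$2F\delta+\frac{42nk\ln(2nM)}M+6Fnk\tau+\frac1T.$$
The first term is at most $4mJ\delta\le0.05$. The second is at most $0.02$ for large $C$. The others tend to zero, because $F\le5m\sqrt n$, $k\le n$ and $m=O(\log n)$.

We have $J\ge2$ and $1/J\le160m\delta$. Hence $\Lambda(\boldsymbol\rho,1/J)\le160m\,\Lambda(\boldsymbol\rho,\delta)$, and Theorem 1 gives the latency. ∎

### A.4 Tools for the Lower Bounds

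**Secret maps.** A *program of length $D$* on input $x\in\{0,1\}^d$ has five states and starts in state 1. It reads the bits of $x$ cyclically; write $x_{(r)}$ for the bit read at step $r$. The next state depends on $r$, the current state and this bit. The output bit is a function of the last state.

For $L\le n$, we use two random maps $\zeta:\{0,1\}^d\to\{0,1\}^L$. In each, every coordinate $\zeta_s$ has a program of length $D$.

- *Against aggregate tuners,* $\zeta$ is a uniformly random affine map over $\mathbb F_2$, and $d=D=\lceil\log_2^2n\rceil$.
- *Against efficient tuners,* take $\lambda=\lceil(\log_2n)^{2/\gamma}\rceil$ and $d=\lambda-\lceil\log_2n\rceil$. Let $\zeta_s(x)$ be the value of the function from Assumption 1 at $(s,x)$, under a random key.

For the second map we use Barrington's theorem [22]: a fan-in-two circuit of depth $h$ has a width-5 branching program of length at most $4^h$. Adding idle steps makes the reading order cyclic. This gives a common length $D=(\log n)^{O(1)}$.

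Suppose a query $q_{x,z}$ is computable in polynomial time from $(x,z)\in\{0,1\}^d\times\{0,1\}^L$. Let $\mu_0$ be its law for uniform $(x,z)$. Let $\mu_\zeta$ be the law of $q_{x,\zeta(x)}$ for uniform $x$.

**Lemma 1 (The Secret Cannot Be Learned).** *Suppose every procedure that a tuner may deploy finds the top with probability at most $0.05$ under $\mu_0$. For large $n$, its recall on some $\mu_\zeta$ is then at most $0.1$. This holds for aggregate tuners with suitable valid feedback, and for efficient tuners under Assumption 1.*

*Proof.* For a random affine map, the values $\zeta(x)$ are uniform and pairwise independent. For a fixed statistic $\psi$, the variable $\mathbb E_{\mu_\zeta}\psi$ therefore has mean $\mathbb E_{\mu_0}\psi$ and variance at most $2^{-d}$.

Answer $\mathbb E_{\mu_0}\psi$ whenever this is valid, and give the true value otherwise. Fix the tuner's coins, and consider the run in which all $R$ answers equal their $\mu_0$ values. This run does not depend on $\zeta$. By Chebyshev's inequality, the actual run differs from it with probability at most $R2^{-d}/\tau^2=o(1)$. Since $\mathbb E_\zeta\mu_\zeta=\mu_0$, the recall averaged over $\zeta$ is at most $0.05+o(1)$.

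For an efficient tuner, build a distinguisher as follows. It draws uniform $x_1,\dots,x_T$, obtains each $\zeta(x_t)$ from its oracle, and simulates the tuner. It accepts if a uniformly random round is answered correctly. Its size is polynomial in $n$, hence below $2^{\lambda^\gamma}$.

With a truly random oracle, the queries can be coupled to independent draws from $\mu_0$ unless two of the $x_t$ coincide. The acceptance probability is then at most $0.05+T^22^{-d}$. So the recall averaged over keys is at most $0.06+o(1)$. ∎

**Decoders.** A *decoder* for indices $s_1,\dots,s_h$ consists of a *head* and the points
$$(\pi,r,\sigma,\beta),\qquad \pi\in\{0,1\}^{<h},\quad 1\le r\le D,\quad 1\le\sigma\le5,\quad\beta\in\{0,1\}.$$
Here $\pi$ records the outputs so far, $\sigma$ is the state before step $r$, and $\beta$ is a guess for $x_{(r)}$. There are at most $10D2^h$ points in total.

The head has *local score* 0. The other points have local score
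$$2(|\pi|D+r)+\mathbf 1[\beta=x_{(r)}].$$

The head links to the two points $(\emptyset,1,1,\cdot)$. At $(\pi,r,\sigma,\beta)$, apply step $r$ of the program for $\zeta_{s_{|\pi|+1}}$ to state $\sigma$ and bit $\beta$. Call the new state $\sigma'$.

- If $r<D$, link to the two points $(\pi,r+1,\sigma',\cdot)$.
- If $r=D$, let $o$ be the output at $\sigma'$. When $|\pi|<h-1$, link to the two points $(\pi o,1,1,\cdot)$. Otherwise the point is *final* and has *label* $\pi o$.

Every edge raises the local score, and greedy search always picks the successor with the correct guess. So from any start it reaches a final point within $hD$ moves. From the head it reaches the label $(\zeta_{s_1}(x),\dots,\zeta_{s_h}(x))$. Only the edges and labels depend on $\zeta$.

**A hidden path.** Let $L=2^\ell$ with $\ell\ge1$. Let $\nu(s)$ be the exponent of the largest power of 2 dividing $s$. A *position* is a bit vector with coordinates $0,\dots,\ell$.

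Given $z\in\{0,1\}^L$, put $p_0=0$. At *stage* $s=1,\dots,L$, obtain $p_s$ from $p_{s-1}$ by writing $z_s$ into coordinate $\nu(s)$.

**Lemma 2 (The Path Cannot Be Skipped).** *Let $z$ be uniform. A procedure that adaptively asks at most $Q$ questions "is $p_s=p$?" receives a yes about stage $L$ with probability at most $11\ell\sqrt{Q/L}$.*

*Proof.* We may assume that the procedure is deterministic and that $1\le Q\le L$. Put $\eta=\sqrt{Q/L}$, and call a yes a *hit*.

For $0\le j<\ell$ and each multiple $a$ of $2^j$ in $[0,L)$, let $I_{j,a}=[a+2^j,a+4\cdot2^j)$. Let $N_{j,a}$ count the questions about stages in $I_{j,a}$. Let $E_{j,a}$ be the event that the first hit beyond stage $a$ lies in $I_{j,a}$.

*Step 1: One jump.* Condition on $z_1,\dots,z_a$. Up to and including its first hit beyond $a$, the procedure follows a fixed list of questions. This is the list obtained by answering no to every question about a stage beyond $a$.

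The stages $a+2^0,a+2^1,\dots,a+2^j$ write $j+1$ different coordinates. Each listed question about $I_{j,a}$ therefore has answer yes with probability at most $2^{-j-1}$.

Let $\chi_t$ be the probability that none of the first $t-1$ listed questions is a hit beyond $a$. This is nonincreasing in $t$, so all questions with $\chi_t<\eta$ together contribute at most $\eta$ to $\Pr[E_{j,a}]$. Every other listed question about $I_{j,a}$ contributes at most $2^{-j-1}$, and it is actually asked with probability at least $\eta$. Removing the conditioning gives
$$\Pr[E_{j,a}]\le\eta+\frac{\mathbb EN_{j,a}}{2^{j+1}\eta}. \tag{6}$$

*Step 2: All jumps.* Track the largest stage hit so far, starting from 0. At most $Q$ advances have length one.

Suppose an advance from $f$ to $f'$ satisfies $2^{j+1}\le f'-f<2^{j+2}$. Let $a$ be the least multiple of $2^j$ with $a\ge f$. Then $f'\in I_{j,a}$, and this is the first hit beyond $a$. Thus $E_{j,a}$ occurs, and different advances give different pairs $(j,a)$.

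For fixed $j$, there are $L/2^j$ values of $a$, and each stage lies in at most three of the intervals. By (6),
$$L\Pr[\text{hit at }L]\le Q+\sum_{j,a}2^{j+2}\Pr[E_{j,a}]\le Q+\ell\Big(4\eta L+\frac{6Q}\eta\Big)\le11\ell\sqrt{QL}.\qquad∎$$

### A.5 Proof of Theorem 4

We build a core instance, show that it has a fast graph, and then place it at the sampling rate that determines $\Lambda$.

**Step 1: The core.** Put $0^+=1$, and $s^+=s+2^{\nu(s)}$ for $0<s<L$. In the latter case $s^+\le L$ and $\nu(s^+)>\nu(s)$. The stages in $(s,s^+]$ write exactly $\nu(s)+1$ different coordinates, or one coordinate if $s=0$.

Create a *cell* $(s,p)$ for each $0\le s\le L$ and each of the $2L$ positions $p$. For $s=L$, the cell is a single head. For $s<L$, it is a decoder whose indices are the last stages in $(s,s^+]$ that write each of those coordinates. A label, together with $p$, thus specifies a position at stage $s^+$.

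For the query $q_{x,z}$, the cell $(s,p)$ is *active* if $p=p_s$. A point of an active cell has score $s(2\ell D+2)$ plus its local score. All other points have score $-1$. Local scores are at most $2\ell D+1$, so later active cells beat earlier ones. The top is the head of $(L,p_L)$.

Since $\sum_{s=1}^{L-1}2^{\nu(s)}=\ell L/2$, the number of active points is at most
$$1+20D(1+\ell L/2)\le21D\ell L.$$
The whole core has at most $42D\ell L^2$ points.

**Step 2: A fast graph.** The graph $H_\zeta$ contains all decoder edges and the following additional edges.

- Each final point of $(s,p)$ links to the head at stage $s^+$ specified by its label.
- That point also links to the two heads at stage $s+1$ whose positions can follow $p$.
- Every point other than the head of $(0,0)$ links to that head, which is always active.

The out-degree is at most 4. The union of the graphs $H_\zeta$ over all $\zeta$ has out-degree at most 11.

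Take $z=\zeta(x)$. From an inactive point, greedy search reaches an active point in one move. From an active point at stage $s<L$, it reaches a later active head within $\ell D+1$ moves. From the active head at stage $s$, it reaches the active head at stage $s^+$.

Since $\nu$ strictly increases under $s\mapsto s^+$ for $s\ge1$, the search crosses at most $\ell+1$ cells. Thus $H_\zeta$ is monotone, and greedy search uses $O(D\ell^2)$ probes from every start.

**Step 3: Cloning.** Write $\Lambda=\Lambda(\boldsymbol\rho,\delta)$, and let $i$ attain the maximum in Eq. (2). Put $\Gamma=126D\log_2^2n$.

If $\Lambda<4\Gamma$, the latency threshold in the theorem is below one, so the tuner cannot return a probed point. The claim then holds for the workload with a single all-zero query, which a star graph serves.

Otherwise let $L$ be the largest power of 2 with $L\le\Lambda/(2\Gamma)$. Then $1\le\ell\le\log_2n$. Replace each core point by $\lceil2\ln n/\rho_i\rceil\le3\ln n/\rho_i$ *clones* with the same score. By Step 1,
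$$\#\text{active clones}\le\Gamma L/\rho_i,\qquad \#\text{clones}\le\Gamma L^2/\rho_i\le n. \tag{7}$$
The last inequality uses $\Lambda^2\le n\rho_i$. Add dummy points of score $-1$ until there are $n$ points.

Suppose $W$ contains a clone of every core point. Represent each core point by its lowest-numbered clone in $W$, and put $H_\zeta$ on the representatives. Link every other clone to its representative. Link each dummy to the representative of the head of $(0,0)$.

This graph is monotone on the support of $\mu_\zeta$, and greedy search needs at most one extra move. Taking $W=V$ shows that $\mu_\zeta$ is easy. The union of these graphs on $V$ over all $\zeta$ still has out-degree at most 11.

**Step 4: The defects are small.** A sample of rate at least $\rho_i$ misses all clones of some core point with probability at most $ne^{-2\ln n}\le\delta$. By Step 3, the defect at these rates is at most $\delta$.

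If $i<m-1$, it remains to consider a sample $W$ of rate at most $\rho_{i+1}$. There are two cases.

*Case $\delta b_i\ge\sqrt{b_i}$.* Here $\Lambda\le2\delta b_i$. For a fixed query, (7) shows that $W$ contains an active clone with probability at most $\Gamma L/b_i\le\delta$. If it contains none, all its scores are equal. The star into its lowest-numbered point is then monotone.

*Case $\delta b_i<\sqrt{b_i}$.* Here $\Lambda\le2\sqrt{b_i}$. By (7), the expected number of clones in $W$ is at most $\Gamma L^2/b_i\le1$. With $r=\lceil\log_2n\rceil$, the probability of at least $r$ clones is at most $1/r!\le1/n$.

If there are fewer, link every point to all clones in $W$ and to the lowest-numbered point of $W$. One of these is always the top. This graph is therefore monotone, and its out-degree is at most $r\le k$.

In both cases the defect is at most $\delta$. Hence $\mu_\zeta\in\mathcal W(\boldsymbol\rho,k,\delta)$ for every $\zeta$.

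**Step 5: No tuner is fast.** Under $\mu_0$, reveal $x$ to the search procedure for free. A probe in cell $(s,p)$ then reveals only whether $p_s=p$, and a dummy reveals nothing. Returning the top requires a hit at stage $L$.

By Lemma 2, a procedure of latency at most $L/(220\ell)^2$ succeeds with probability at most $0.05$. Since $L>\Lambda/(4\Gamma)$, this threshold is $\Omega(\Lambda/(D\log^4n))$. Lemma 1 now gives both statements. The degree-11 graph does not depend on $\zeta$, so supplying it changes nothing. ∎

### A.6 Proof of Theorem 5

**Step 1: The instance.** Let $N=2^h$ be the largest power of 2 with $11DN\le n$. Take one decoder for the indices $1,\dots,h$, and use its local scores as scores. Call the remaining points *leaves* $1,2,\dots$, in the order of their numbers. There are at least $N$ leaves.

Identify $z\in\{0,1\}^h$ with an integer $y\in\{1,\dots,N\}$. Leaf $y$ has score $K=2hD+2$, and all other leaves have score $-1$.

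Link each final point to the leaf named by its label. This graph has out-degree 2, and the union over $\zeta$ has out-degree at most 10. Under $\mu_\zeta$, greedy search from the head finds the top with $O(hD)$ probes.

Under $\mu_0$, fix $x$ and the coins of a procedure. Until it probes leaf $y$, it follows a list of probes that does not depend on $y$. With latency $Q$, it therefore succeeds with probability at most $Q/N$. Since $N>n/(22D)$, Lemma 1 gives both lower bounds.

**Step 2: Low dimension.** Give leaf $j$ the new score $K-K5^j(j-y)^2$. This equals $K$ at $j=y$ and is negative elsewhere.

Over $j\ne y$, the quantity $5^j(j-y)^2$ is strictly increasing. Indeed, consecutive values have ratio at least $5/4$, and the values at $y+1$ and $y-1$ have ratio 25. The order of all points is thus unchanged, so procedures that use only the order behave as before.

Every score is now an inner product of a fixed integer vector with $(1,x,y,y^2)\in\mathbb R^{d+3}$. Add one coordinate that equalizes the norms of the data vectors and is zero for queries. Euclidean distance then induces the same order in dimension $d+4$, and Lemma 1 applies again. ∎

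### A.7 Proof of Corollary 1

Theorems 3 and 4 give the value of $\mathbb P_1$, with or without the restriction to easy workloads. It remains to optimize the rates.

For $y>0$, define the increasing function
$$\varphi(y)=y^2\min\{y^2,y/\delta\}^{m-1}=\min\{y^{2m},\ y^{m+1}/\delta^{m-1}\}.$$
It satisfies $\varphi(\Lambda_*)=n$.

**Lower bound.** Fix a rate list and write $\Lambda=\Lambda(\boldsymbol\rho,\delta)\ge1$. Let $i$ be the first index with $\sqrt{n\rho_i}\le\sqrt{b_i}+\delta b_i$. Then $n\rho_i\le\Lambda^2$, and $b_j\le\min\{\Lambda^2,\Lambda/\delta\}$ for all $j<i$. Therefore
$$n=n\rho_i\prod_{j<i}b_j\le\varphi(\Lambda),$$
which gives $\Lambda\ge\Lambda_*$.

**Upper bound.** Take $b=\min\{\Lambda_*^2,\Lambda_*/\delta\}$ and $\rho_i=b^{-i}$. Since $m\le\log_2n$ and $\delta\le1/2$, we have $b\ge2$. Also $n\rho_{m-1}=\Lambda_*^2\ge1$, so this is a valid rate list. The last term of Eq. (2) equals $\Lambda_*$. Every other term is at most $\sqrt b+\delta b\le2\Lambda_*$. ∎
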